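# The power of linear programming for valued CSPs: a quantitative characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov proved that the basic linear programming relaxation (BLP) is exact for a finite-valued constraint language whenever the language admits a binary symmetric fractional polymorphism. Thapper and Živný proved that all other finite-valued languages are NP-hard.

We determine what happens when the binary condition holds only approximately. Suppose that cost functions have arity at most $r$, take values in $[0,1]$, and satisfy the inequalities of a binary symmetric fractional polymorphism up to an error $\varepsilon$. We show that the additive integrality gap of BLP is then $O(\varepsilon\log(2r/\varepsilon))$ per term, with a constant that depends only on the domain size. The dependence on $\varepsilon$ is optimal, already for six labels and arity four.

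We also show that if $\delta>0$ is the least possible error, then approximating the optimum to within $\Omega(\delta)$ per term is NP-hard. Thus, unless P = NP, the worst-case additive error of BLP is within a logarithmic factor of that of any polynomial-time algorithm, for every finite-valued language.

## 1 Introduction

In a *valued constraint satisfaction problem* (VCSP) one minimizes a sum of cost functions taken from a fixed language $\Gamma$ over a finite domain. The simplest convex relaxation of this problem is the *basic LP* (BLP). We study how large its error can be for a given finite-valued language.

The languages with zero error are well understood. Thapper and Živný [18] characterized them by the existence of symmetric fractional polymorphisms of all arities, and Kolmogorov [13] showed that arity two suffices (see also [14]). The remaining languages are NP-hard [19].

These results do not distinguish a language that misses the binary condition narrowly from one that misses it badly. The amount by which the condition fails is a number $\delta(\Gamma)$, the value of a linear program whose size is polynomial for a fixed domain. The integrality gap, on the other hand, is a supremum over infinitely many instances.

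The **main contribution** of this paper is that $\delta=\delta(\Gamma)$ determines the gap up to a logarithmic factor. For costs in $[0,1]$ and fixed domain and arity, the gap lies between $\delta$ and $O(\delta\log(2/\delta))$. The case $\delta=0$ is the theorem of [13]. We give examples where the logarithm is attained, and we prove that an error below a constant multiple of $\delta$ is NP-hard to achieve. The last statement strengthens the dichotomy of [19] in the same way.

**Related work** Fractional polymorphisms with an error term appear in [10, 5]. The characterization of BLP for promise VCSPs [22, 4] expresses its gap through symmetric fractional operations of *all* arities. A continuity argument based on [13] shows that the gap tends to zero with $\delta$, but gives no rate, and we know of no rate in the literature.

Raghavendra [16] showed that improving on the basic SDP relaxation is Unique-Games-hard, and Raghavendra and Steurer [17] showed how to compute the SDP gap to any additive accuracy. These results do not compare the SDP with BLP. Dalmau, Krokhin and Manokaran [11] studied when the *multiplicative* gap of BLP is finite, which is a different question. They obtain near-unanimity operations from distributions on symmetric operations, and Section 3.3 has a similar aim.

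Our rounding procedure is modelled on Arıkan's polarization process [1]. The distance between arrays in Section 3.2 is of the kind used in Vershik's theory of filtrations [21], and the symmetrization there resembles constructions of barycenters from midpoints (see [15]).

## 2 Background and statement of the results

Fix a finite domain $D$. In this paper a *language* $\Gamma$ is a finite nonempty set of functions $f:D^n\to\mathbb Q$, where $n$ may depend on $f$. We write $\Delta$ for the set of probability distributions on $D$. Logarithms are to base 2.

**Definition 1.** *A $\Gamma$-instance $\mathcal I$ has a finite set of variables $V$, a finite nonempty set of terms $T$, and the objective*
$$\sum_{t\in T}f_t(x_{v(t,1)},\ldots,x_{v(t,n_t)}),\qquad f_t\in\Gamma,\quad x\in D^V.$$
*Its minimum is denoted by $Opt(\mathcal I)$. Terms, and variables within a term, may be repeated.*

We use the formulation of BLP from [14]. A feasible solution consists of distributions $\alpha_v\in\Delta$ and distributions $\mu_t$ on $D^{n_t}$ such that the $k$-th marginal of $\mu_t$ is $\alpha_{v(t,k)}$. The minimum of $\sum_t\mathbb E_{\mu_t}f_t$ over feasible solutions is $BLP(\mathcal I)$. We put
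$$gap(\Gamma)=\sup_{\mathcal I}\frac{Opt(\mathcal I)-BLP(\mathcal I)}{|T|}.$$

**Fractional operations and their defect** Let $\mathcal O^m$ be the set of operations $D^m\to D$. They act on labelings coordinatewise. An operation is *symmetric* if permuting its arguments does not change it, and *cyclic* if shifting them cyclically does not change it. A *fractional operation* of arity $m$ is a distribution $\omega$ on $\mathcal O^m$. It is symmetric, or cyclic, if every operation in its support is.

Write $f^m(x^1,\ldots,x^m)=\frac1m\sum_jf(x^j)$, and define the *defect*
$$def(\omega,f)=\max_{x^1,\ldots,x^m\in D^n}\Big[\mathbb E_{g\sim\omega}f(g(x^1,\ldots,x^m))-f^m(x^1,\ldots,x^m)\Big].$$
It is nonnegative, as we see by taking every $x^j$ to be a minimizer of $f$. Let $def(\omega,\Gamma)=\max_{f\in\Gamma}def(\omega,f)$. A *fractional polymorphism* of $\Gamma$ is a fractional operation of defect zero. Finally, let
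$$\delta_m(\Gamma)=\min\{def(\omega,\Gamma)\mid\omega\text{ symmetric of arity }m\},\qquad\delta(\Gamma)=\delta_2(\Gamma).$$

**The defect and the LP relaxation** In this notation the known results read as follows.

**Theorem 2** ([13])**.** *If some fractional polymorphism of $\Gamma$ of arity at least two has a symmetric operation in its support, then $\delta_m(\Gamma)=0$ for all $m\ge2$, and $gap(\Gamma)=0$.*

**Theorem 3** ([19])**.** *If $\delta(\Gamma)>0$ then computing $Opt(\mathcal I)$ for $\Gamma$-instances is NP-hard.*

The duality argument of [18] gives a lower bound on the gap.

**Proposition 4.** *For every $m\ge2$ we have $\delta_m(\Gamma)\le gap(\Gamma)$.*

*Proof.* By the minimax theorem there is a rational distribution $\lambda$ on tuples $(f,x^1,\ldots,x^m)$ such that
$$\mathbb E_\lambda\big[f(g(x^1,\ldots,x^m))-f^m(x^1,\ldots,x^m)\big]\ge\delta_m(\Gamma)$$
for every symmetric $g\in\mathcal O^m$. Take one variable for each multiset of $m$ labels. For each tuple, apply $f$ to the variables $\{x^1_k,\ldots,x^m_k\}$, $k\in[1,n]$, with multiplicity proportional to $\lambda$. Labelings of this instance are the symmetric operations. The empirical distributions of $x^1,\ldots,x^m$ form a feasible solution of BLP, and the claim follows. $\square$

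Our main result is a converse that involves only $m=2$.

**Theorem 5.** *For every $D$ there is a constant $C$ with the following property. Let $\Gamma$ be a language on $D$ whose functions have arity at most $r$ and values in $[0,1]$. If $\delta(\Gamma)\le\varepsilon$, where $0<\varepsilon\le1$, then*
$$\sup_{m\ge2}\delta_m(\Gamma)\ \le\ gap(\Gamma)\ \le\ C\varepsilon\log(2r/\varepsilon).$$

Letting $\varepsilon\to0$ recovers Theorem 2. (Its hypothesis implies $\delta(\Gamma)=0$ by Theorem 10(b) below, which is itself quantitative.) The rate cannot be improved.

**Theorem 6.** *For arbitrarily small $\varepsilon>0$ there is a language $\Gamma$ on six labels, consisting of two $[0,1]$-valued functions of arity at most four, with $\delta(\Gamma)\le\varepsilon$ and $gap(\Gamma)\ge\frac1{40}\varepsilon\log(1/\varepsilon)$.*

**Hardness of approximation** The same parameter limits all efficient algorithms.

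**Theorem 7.** *For every $D$ there is a constant $c\in(0,1]$ such that the following problem is NP-hard for every language $\Gamma$ on $D$ with $\delta(\Gamma)>0$. Given a $\Gamma$-instance $\mathcal I$ and $z\in\mathbb Q$, distinguish $Opt(\mathcal I)\le z$ from $Opt(\mathcal I)>z+c\,\delta(\Gamma)|T|$.*

**Corollary 8.** *Assume P $\ne$ NP. Let $\Gamma$ be $[0,1]$-valued with arities at most $r$, and let $0<\varepsilon\le1$. If a polynomial-time algorithm estimates $Opt(\mathcal I)$ to within $\varepsilon|T|$ on all $\Gamma$-instances, then $gap(\Gamma)\le C'\varepsilon\log(2r/\varepsilon)$, where $C'$ depends only on $|D|$.*

Indeed, Theorem 7 gives $\delta(\Gamma)\le\min\{1,2\varepsilon/c\}$, and Theorem 5 applies.

The constants in Theorems 5 and 7 come from compactness arguments, and we give no explicit bounds for them. We also leave open whether the logarithm is needed in Corollary 8.

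## 3 Proof of Theorem 5

We argue by contradiction from a sequence of languages, so we first introduce some tools for such sequences. They are used again in Section 4.2.

Let $(\Gamma_i)_{i\in\mathbb N}$ be languages on $D$, with no bound on their values or arities. Fix a non-principal ultrafilter on $\mathbb N$. "Almost all $i$" means all $i$ in some member of the ultrafilter, and limits and boundedness are understood in the same sense. Constants may depend on the sequence, but not on $i$.

A sequence $(\omega_i)$ of fractional operations of one arity is *admissible* if $def(\omega_i,\Gamma_i)$ is bounded. An operation $g$ is *heavy* if $\lim\omega_i(g)>0$ for some admissible sequence. Let $\mathcal H$ be the set of heavy operations.

The next proposition adapts two standard facts about supports of fractional polymorphisms; compare [20]. We regard an element of $\mathcal O^m$ as a labeling of the variable set $D^m$.

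**Proposition 9.** *(a) $\mathcal H$ is a clone: it contains the projections and is closed under composition.*

*(b) For each $m$ there are numbers $s_i\ge0$ with $s_i\to\infty$ and functions $F_i:\mathcal O^m\to\mathbb Q_{\ge0}$ such that:*

- *$F_i$ is a constant plus a rational convex combination of $\Gamma_i$-terms on the variable set $D^m$, so $def(\omega,F_i)\le def(\omega,\Gamma_i)$ for every $\omega$;*
- *the average of $F_i$ over the $m$ projections is $1$;*
- *$F_i(g)\ge s_i$ for $g\notin\mathcal H$, while $F_i(g)$ is bounded for $g\in\mathcal H$.*

*Proof.* **Part (a)** The uniform distribution on projections has defect zero. Draw $g_0,g_1,\ldots,g_k$ independently from fractional operations with defects $d_0,d_1,\ldots,d_k$. Then the distribution of $g_0(g_1,\ldots,g_k)$ has defect at most $d_0+\max_{j\ge1}d_j$. It gives each composition at least the product of the weights of its parts.

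**Part (b)** Let $B=\mathcal O^m\setminus\mathcal H$ and
$$v_i(s)=\min_\omega\,[\,def(\omega,\Gamma_i)-s\,\omega(B)\,].$$
For fixed $s>0$ we have $v_i(s)\ge-1$ for almost all $i$. Otherwise the minimizers would have defect below $s$ and give $B$ weight above $1/s$, so some element of $B$ would be heavy.

Let $s_i$ be the largest integer in $[0,i]$ with $v_i(s_i)\ge-1$. Then $s_i\to\infty$. The minimax theorem gives a rational distribution $\lambda_i$ on tuples $(f,x^1,\ldots,x^m)$ with $f\in\Gamma_i$ such that
$$F_i(g):=1+\mathbb E_{\lambda_i}\big[f(g(x^1,\ldots,x^m))-f^m(x^1,\ldots,x^m)\big]$$
is nonnegative everywhere and at least $s_i$ on $B$. The first two properties are clear from this formula.

If $(\omega_i)$ witnesses that $g$ is heavy, apply $\omega_i$ to the $m$ projections. Since $F_i\ge0$, we get $\omega_i(g)F_i(g)\le1+def(\omega_i,\Gamma_i)$, so $F_i(g)$ is bounded. $\square$

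### 3.1 Proof overview: main theorems

The first step treats one arity at a time. Here the loss is linear, and neither the values nor the arities of $\Gamma$ matter.

**Theorem 10.** *Let $m,p\ge2$. There is a constant $C$, depending only on $|D|,m,p$, such that for every language $\Gamma$ on $D$:*

*(a) $\delta_m(\Gamma)\le C\,\delta(\Gamma)$;*

*(b) if a $p$-ary fractional operation $\omega$ gives total weight $w>0$ to cyclic operations, then $\delta(\Gamma)\le C\,def(\omega,\Gamma)/w$.*

An operation of arity at least three is a *near-unanimity* operation if it returns $a$ whenever all its arguments but at most one equal $a$.

**Theorem 11.** *Suppose that $\delta(\Gamma_i)$ is bounded. Then $\mathcal H$ contains a unary operation $e$ with $e\circ e=e$, and an operation whose restriction to $E=e(D)$ is a near-unanimity operation on $E$.*

For $g\in\mathcal O^m$ and a distribution $\mu$ on $D^n$, let $g[\mu]$ be the distribution of $g(x^1,\ldots,x^m)$, where the $x^j$ are independent samples from $\mu$. We measure how far $\alpha\in\Delta$ is from a point mass by
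$$q(\alpha)=1-\max_{a\in D}\alpha(a).$$

**Theorem 12.** *Suppose that $\delta(\Gamma_i)$ is bounded. Then there is $m$ such that for every $\alpha\in\Delta$ some $g\in\mathcal H\cap\mathcal O^m$ satisfies $q(g[\alpha])\le q(\alpha)^2$.*

Let us derive Theorem 5. Its first inequality is Proposition 4. If no constant works for the second, there are $[0,1]$-valued languages $\Gamma_i'$ with arities at most $r_i$ and rationals $\varepsilon_i\in(0,1]$ such that
$$\delta(\Gamma'_i)\le\varepsilon_i,\qquad gap(\Gamma'_i)>i\,\varepsilon_i\log(2r_i/\varepsilon_i).\tag{1}$$
Let $\Gamma_i$ be $\Gamma'_i$ with all functions divided by $\varepsilon_i$, and take $m$ from Theorem 12. By averaging finitely many admissible sequences we obtain $m$-ary fractional operations $\omega_i$ and constants $A,\kappa>0$ such that, for almost all $i$,
$$def(\omega_i,\Gamma'_i)\le A\varepsilon_i,\qquad\omega_i(g)\ge\kappa\quad\forall g\in\mathcal H\cap\mathcal O^m.$$

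**Rounding procedure** Fix such an $i$, and start from an optimal BLP solution of a $\Gamma'_i$-instance. In one *round* we draw a single $g\sim\omega_i$, and replace every $\mu_t$ by $g[\mu_t]$ and every $\alpha_v$ by $g[\alpha_v]$. Taking marginals commutes with $g[\cdot]$, so the solution stays feasible. The expected cost of each term grows by at most $A\varepsilon_i$.

After $J$ independent rounds, assign to each variable its most likely label. The final $\mu_t$ gives the resulting tuple mass at least $1-\sum_kq(\alpha_{v(t,k)})$. Since costs lie in $[0,1]$, this last step increases the cost of term $t$ by at most $\sum_kq(\alpha_{v(t,k)})$.

**Rate of convergence** Fix a variable $v$ and follow $q=q(\alpha_v)$. In each round, whatever the past, the new value is at most $q^2$ with probability at least $\kappa$. It is always at most $mq$, because all $m$ samples equal the most likely label with probability at least $1-mq$. Also, $q\le1-1/|D|$ throughout.

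Choose $s\in(0,1]$ with $m^s\le1+\kappa/4$, and let $\Phi=\min\{q^s,1/2\}$. If $q^s\le1/2$, then the expected value of $\Phi$ after one round is at most
$$\big[\kappa/2+(1-\kappa)(1+\kappa/4)\big]\,\Phi\le(1-\kappa/4)\,\Phi.$$
Otherwise $\Phi$ has its largest possible value. Hence $\Phi$ is a supermartingale.

Choose an integer $b\ge1$ with $(1-1/|D|)^{s2^b}\le1/4$. Starting from $\Phi=1/2$, after $b$ rounds we have $\Phi\le1/4$ with probability at least $\kappa^b$. So from any state, $b$ rounds multiply the expectation of $\Phi$ by at most $\max\{1-\kappa/4,\,1-\kappa^b/2\}<1$.

Since $q\le2\Phi$, there are constants $A'$ and $\theta\in(0,1)$ such that $\mathbb Eq\le A'\theta^J$ after $J$ rounds. Therefore
$$gap(\Gamma'_i)\le JA\varepsilon_i+r_iA'\theta^J$$
for almost all $i$ and all $J$. Taking $J=\lceil\log(2r_i/\varepsilon_i)/\log(1/\theta)\rceil$ contradicts (1). This proves Theorem 5.

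It remains to prove Theorems 10, 11 and 12.

### 3.2 Proof of Theorem 10

We first prove a bound with an extra logarithm, and then remove the logarithm.

An *array of depth $\ell$* over a set $S$ is a map $X$ from the leaves of the complete $p$-ary tree of depth $\ell$ to $S$. Two arrays are *equivalent* if one is obtained from the other by cyclically shifting the subtrees below some of the nodes. Let $d(X,Y)$ be the least fraction of leaves on which $Y$ differs from an array equivalent to $X$.

The equivalence classes are orbits of a group of isometries of the Hamming distance, so $d$ is a pseudometric. Permutations $\sigma$ of $S$ act on arrays by $X\mapsto\sigma X=\sigma\circ X$, and this action preserves $d$.

**Lemma 13.** *Suppose that $p=2$ or $m=2$. There is $\theta<1$ such that for every $\ell$ some array $X$ of depth $\ell$ over $[1,m]$ satisfies $d(X,\sigma X)\le m\theta^\ell$ for all permutations $\sigma$.*

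*Proof.* Write $\varphi_X(\sigma)=d(X,\sigma X)$, and let $\Sigma_X$ be the sum of $\varphi_X$ over all transpositions. The function $\varphi_X$ is subadditive, and every permutation is a product of distinct transpositions. Hence $\varphi_X(\sigma)\le\Sigma_X$. An array of depth zero has $\Sigma_X=m-1$. It suffices to shrink $\Sigma_X$ by a fixed factor while adding one level.

Suppose $p=2$. Choose a transposition $\tau$ maximizing $\varphi_X$, and let $Y=(X,\tau X)$. Then $\varphi_Y(\tau)=0$, and for every $\sigma$,
$$\varphi_Y(\sigma)\le\tfrac12\big(\varphi_X(\sigma)+\varphi_X(\tau\sigma\tau)\big).$$
Conjugation by $\tau$ permutes the other transpositions. Thus $\Sigma_Y\le\Sigma_X-\varphi_X(\tau)\le(1-m^{-2})\Sigma_X$.

Suppose $m=2$, and let $\tau$ be the only transposition. Let $Y$ consist of $\lfloor p/2\rfloor$ copies of $X$ followed by $\lceil p/2\rceil$ copies of $\tau X$. After a shift at the root, $\tau Y$ differs from $Y$ in at most one subtree, where $X$ stands in place of $\tau X$. Thus $\Sigma_Y\le\Sigma_X/p$. $\square$

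**Lemma 14.** *Suppose that $p=2$ or $m=2$. For every cyclic $p$-ary fractional operation $\omega$ and every $\ell$ there is a symmetric $m$-ary fractional operation $\rho$ such that every $f:D^n\to[0,1]$ satisfies*
$$def(\rho,f)\le\ell\cdot def(\omega,f)+(n+1)m\theta^\ell.$$

*Proof.* Draw $g_1,\ldots,g_\ell$ independently from $\omega$. For an array $Y$ over $D$, let $val(Y)$ be the label computed at the root when every node of height $j$ applies $g_j$ to its children. Equivalent arrays have the same value, since the $g_j$ are cyclic. By induction on $\ell$, for any arrays $Y_1,\ldots,Y_n$,
$$\mathbb Ef(val(Y_1),\ldots,val(Y_n))\le\mathbb E_zf(Y_1(z),\ldots,Y_n(z))+\ell\cdot def(\omega,f),\tag{2}$$
where $z$ is a uniformly random leaf.

Take $X$ from Lemma 13, and put $\eta=m\theta^\ell$. Fix a total order on $D$. For $a\in D^m$, viewed as a map $[1,m]\to D$, let $a^*$ be its sorted rearrangement. Let $\rho$ be the distribution of the symmetric operation $a\mapsto val(a^*\circ X)$.

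Consider labelings $x^1,\ldots,x^m\in D^n$ with rows $a_k=(x^1_k,\ldots,x^m_k)$. We have $a_k^*=a_k\circ\sigma_k$ for some permutation $\sigma_k$. Hence $a^*_k\circ X$ is equivalent to an array $Y_k$ that differs from $a_k\circ X$ on at most an $\eta$ fraction of the leaves. For these arrays,
$$\mathbb E_zf(Y_1(z),\ldots,Y_n(z))\le\mathbb E_zf(x^{X(z)})+n\eta.$$

For each $\sigma$, the distributions of $X(z)$ and $\sigma X(z)$ are within total variation distance $\eta$. Averaging over $\sigma$ shows that $X(z)$ is within $\eta$ of uniform. So $\mathbb E_zf(x^{X(z)})\le f^m(x^1,\ldots,x^m)+\eta$, and (2) gives the claim. $\square$

We use two standard facts from real algebraic geometry [9]. A function defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. A semialgebraic function $h:(0,1)\to\mathbb R$ either vanishes near $0$, or satisfies $h(\varepsilon)\sim a\varepsilon^\gamma$ as $\varepsilon\to0$ for some $a\ne0$ and $\gamma\in\mathbb Q$.

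**Lemma 15.** *Suppose that $p=2$ or $m=2$. There is $C$ such that $\delta_m(\Gamma)\le C\,def(\omega,\Gamma)$ for all languages $\Gamma$ on $D$ and all cyclic $p$-ary $\omega$.*

*Proof.* Let $N=|D|^m$, and let $P(\omega,\varepsilon)$ be the set of real functions $f:D^N\to[0,1]$ with $def(\omega,f)\le\varepsilon$. Define
$$h(\varepsilon)=\sup_\omega\ \min_\rho\ \sup_{f\in P(\omega,\varepsilon)}def(\rho,f),$$
where $\omega$ ranges over cyclic $p$-ary and $\rho$ over symmetric $m$-ary fractional operations. All three objects are real vectors of fixed dimension, and the defect is a maximum of finitely many polynomials in them. So $h$ is semialgebraic.

Lemma 14 with $\ell=O(\log(1/\varepsilon))$ gives $h(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$. This excludes $\gamma<1$. Hence $h(\varepsilon)\le C\varepsilon$ on some interval $(0,\varepsilon_0]$.

Now take $\Gamma$, $\omega$ and any $\varepsilon>def(\omega,\Gamma)$. Translating the functions and scaling them together with $\varepsilon$, we may assume that $\Gamma$ is $[0,1]$-valued and $\varepsilon\le\varepsilon_0$. Take a symmetric $\rho$ with defect at most $C\varepsilon$ on $P(\omega,\varepsilon)$.

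For $f\in\Gamma$ and labelings $x^1,\ldots,x^m$ with rows $a_1,\ldots,a_n\in D^m$, consider the function $y\mapsto f(y_{a_1},\ldots,y_{a_n})$ of $N$ variables indexed by $D^m$. It lies in $P(\omega,\varepsilon)$. Its inequality for $\rho$ at the $m$ projections is the inequality for $f$ at $x^1,\ldots,x^m$. Thus $\delta_m(\Gamma)\le C\varepsilon$, and we let $\varepsilon$ decrease to $def(\omega,\Gamma)$. $\square$

Theorem 10(a) is the case $p=2$ of Lemma 15.

For part (b), associate with $g\in\mathcal O^p$ the mapping $\hat g:D^p\to D^p$ whose components are the values of $g$ on the successive cyclic shifts of the input. It commutes with the shift. For $g\sim\omega$, applying $\hat g$ to $p$ labelings increases $f^p$ by at most $def(\omega,\Gamma)$ in expectation.

Draw $g_1,g_2,\ldots$ independently from $\omega$, and stop at the first index $j$ with $g_j$ cyclic. Then $\mathbb Ej=1/w$. The mapping $\hat g_j\circ\cdots\circ\hat g_1$ commutes with the shift and has all components equal, so its common component is a cyclic operation. By optional stopping, the distribution of this operation has defect at most $def(\omega,\Gamma)/w$. Lemma 15 with $m=2$ completes the proof.

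### 3.3 Proof of Theorem 11

Choose a unary $e\in\mathcal H$ whose image $E$ has minimum size. Replacing $e$ by a power, we may assume $e\circ e=e$.

Take the functions $F_i$ of Proposition 9(b) for $m=1$. If $(\omega_i)$ witnesses that a unary operation $\pi$ is heavy, then $\omega_i(\pi)F_i(\pi\circ h)\le F_i(h)+def(\omega_i,\Gamma_i)$, because $F_i\ge0$. So there is $K\ge1$ such that, for almost all $i$,
$$F_i(\pi\circ h)\le K\,(F_i(h)+1)\qquad\forall\pi\in\mathcal H\cap\mathcal O^1,\ \forall h\in\mathcal O^1.\tag{3}$$

For $a,b\in E$, let $e_{ab}$ be $e$ followed by the map that sends $a$ to $b$ and fixes all other labels. Put $u_i(a,b)=F_i(e_{ab})$. These numbers play the role of the unary functions with a unique minimizer in [12]. Since $e_{aa}=e$, the sequence $u_i(a,a)$ is bounded. If $a\ne b$, the image of $e_{ab}$ is smaller than $E$, so $e_{ab}\notin\mathcal H$ and $u_i(a,b)\to\infty$.

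Fix an integer $n\ge8K|D|^2$. By Theorem 10(a) there is an admissible sequence $(\omega_i)$ of symmetric $n$-ary fractional operations. For $a\ne b$ and almost all $i$,
$$\mathbb E_{g\sim\omega_i}F_i(g(e_{ab},e,\ldots,e))\le\frac{u_i(a,b)}n+O(1)\le\frac{2u_i(a,b)}n.$$
By Markov's inequality and the union bound, with probability at least $1/2$ we have
$$F_i(g(e_{ab},e,\ldots,e))\le\frac{u_i(a,b)}{2K}\qquad\text{for all distinct }a,b\in E.\tag{4}$$
As $\mathcal O^n$ is finite, one symmetric $g$ satisfies both (4) and $\omega_i(g)\ge1/(2|\mathcal O^n|)$ for almost all $i$. This $g$ is heavy.

Let $\bar g(a)=g(a,\ldots,a)$. By the minimality of $E$, the heavy operation $e\circ\bar g\circ e$ permutes $E$. A suitable positive power $\pi$ of it therefore satisfies $\pi(\bar g(a))=a$ for all $a\in E$. The operation $w=\pi\circ g$ is heavy and symmetric, takes values in $E$, and satisfies $w(a,\ldots,a)=a$ on $E$.

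For distinct $a,b\in E$ put $b'=w(b,a,\ldots,a)$. Then $\pi\circ g(e_{ab},e,\ldots,e)=e_{ab'}$. By (3) and (4), for almost all $i$,
$$u_i(a,b')\le\tfrac12u_i(a,b)+K<u_i(a,b).$$
Fix one $i$ for which this holds for all pairs. The map $b\mapsto w(b,a,\ldots,a)$ fixes $a$ and strictly decreases $u_i(a,\cdot)$ elsewhere on $E$. So its $|E|$-th iterate sends all of $E$ to $a$.

Since $w$ is symmetric, composing it along a complete $n$-ary tree of depth $|E|$ gives a heavy operation that is a near-unanimity operation on $E$. $\square$

### 3.4 Proof of Theorem 12

Take $e$ and $E$ from Theorem 11, and let $\nu$ be the operation given there, of arity $k+1$. Let $\mathcal H_E$ be the clone on $E$ formed by the restrictions of heavy operations that preserve $E$. By Theorem 10(a), $\mathcal H$ has symmetric operations of all arities. Composing them with $e$ shows that $\mathcal H_E$ has them too.

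We use the Baker–Pixley theorem [2]: if $Q\subseteq E^Z$, with $Z$ finite, is closed under a near-unanimity operation of arity $k+1$, then $Q$ contains every tuple whose restriction to each set of at most $k$ coordinates extends to a member of $Q$.

**Lemma 16.** *For every $\alpha\in\Delta$ and $\eta>0$ there is $g\in\mathcal H$ with $q(g[\alpha])<\eta$.*

*Proof.* Applying $e$ to all arguments first, we may assume that $\alpha$ is supported on $E$. Call a set $R\subseteq E^k$ *$\beta$-balanced* if it supports a distribution all of whose marginals equal $\beta$.

For each $R$, the distributions $\beta$ with this property form a rational polytope. There are finitely many sets $R$, so there is a rational $\beta$ such that every $\alpha$-balanced set is $\beta$-balanced. Choose rational witnessing distributions with a common denominator $M\ge2$. Let $s\in\mathcal H_E$ be symmetric of arity $M$, and let $a$ be its value on tuples with empirical distribution $\beta$. Every $\alpha$-balanced $R$ then contains $M$ tuples, with repetitions, that $s$ maps to $(a,\ldots,a)$.

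By compactness there is $\gamma>0$ such that any $R\subseteq E^k$ supporting a distribution with all marginals within $\gamma$ of $\alpha$ is $\alpha$-balanced. Let $Z\subseteq E^N$ be the set of tuples whose empirical distribution is within $\gamma$ of $\alpha$. Choose $N$ so large that $N$ independent samples from $\alpha$ form a tuple in $Z$ with probability greater than $1-\eta$.

Write any $k$ members of $Z$ as the rows of a matrix. Its set of columns is $\alpha$-balanced. So some operation of the form $s(x_{j_1},\ldots,x_{j_M})$ takes the value $a$ on all $k$ rows.

Apply the Baker–Pixley theorem to the set of restrictions to $Z$ of $N$-ary operations in $\mathcal H_E$. It yields one operation that equals $a$ on all of $Z$. Any heavy extension $g$ of it has $q(g[\alpha])<\eta$. $\square$

Let $\nu'=\nu(e(x_1),\ldots,e(x_{k+1}))$ and $L=\binom{k+1}2$. If at most one argument differs from $a$, then $\nu'$ returns $e(a)$. Hence $q(\nu'[\alpha])\le Lq(\alpha)^2$. Two layers of $\nu'$ on distinct variables give a heavy $g$ with $q(g[\alpha])\le L^3q(\alpha)^4$. This is at most $q(\alpha)^2$ whenever $q(\alpha)^2\le L^{-3}$.

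For the remaining $\alpha$ it suffices to achieve $q(g[\alpha])<L^{-3}$. The sets $\{\alpha\mid q(g[\alpha])<L^{-3}\}$, $g\in\mathcal H$, are open, and they cover $\Delta$ by Lemma 16. So finitely many of them cover $\Delta$.

We have used finitely many heavy operations in total. Adding dummy arguments gives them a common arity $m$. $\square$

## 4 Lower bounds

### 4.1 Proof of Theorem 6

The instance below encodes a point of $[0,1)$ by its position relative to every dyadic interval. A labeling pays once at each of $K$ scales. Two points, however, are separated at only one scale, and this keeps the binary defect bounded.

**The language** Fix $K\ge2$, and let $D=\{-2,-1,0,1,2,3\}$. Write $\bot=-2$ and $\top=-1$. Call these two labels *low* and the others *high*. Let $R_1$ consist of the tuples
$$(0,0,0,0),\qquad(1,a',b,0),\qquad(2,a',3,c),\qquad(3,3,3,3),$$
with $a',b,c\in\{1,2\}$. The set $R=R_1\cup\{\bot,\top\}^4$ is closed under coordinatewise $\min$ and $\max$.

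Put $P(x)=\min_{y\in R}\|x-y\|_1$. The function $\|x-y\|_1$ is jointly submodular in $(x,y)$, and minimizing over a sublattice preserves submodularity. So $P$ is submodular. It vanishes on $R$ and lies in $[1,20]$ elsewhere.

With $[\cdot]$ denoting an indicator, define
$$f_0(a,a',b,c)=\begin{cases}[\,a=a'\in\{1,2\}\,]&\text{on }R_1,\\K\big([b=\top]+[c=\top]-[a=\top]\big)&\text{on }\{\bot,\top\}^4,\\0&\text{outside }R.\end{cases}$$
Let $f=f_0+HP$, where $H=6K^22^K$. Define a unary function $u$ by
$$u(1)=u(2)=0,\qquad u(0)=u(3)=u(\bot)=K,\qquad u(\top)=2K.$$
Let $\Gamma=\{2^Kf,\,u\}$.

**Lemma 17.** $\delta(\Gamma)\le2$.

*Proof.* We define symmetric binary operations $h_-,h_+$ with low values. If $a$ and $b$ are both high, both operations return $\top$ when $a,b\in\{1,2\}$, and $\bot$ otherwise. In the remaining cases replace any high argument by $\bot$. Then $h_-$ returns the minimum and $h_+$ the maximum.

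Let $\omega$ give weight $\frac1{2K}$ to each of $h_-,h_+$, and weight $\frac12(1-\frac1K)$ to each of $\min,\max$. The pair $\min,\max$ contributes nothing to the defect of a unary function. Since $0\le u\le2K$, we get $def(\omega,u)\le2$.

We show that $def(\omega,f)=0$ by considering all pairs $x,y\in D^4$.

- *One of $x,y$ lies outside $R$.* The function $P$ is submodular and vanishes on $h_\pm(x,y)$. So $HP$ contributes at most $-H/(2K)\le-3K$. The values of $f_0$ lie in $[-K,2K]$, so $f_0$ contributes at most $3K$.
- *Both are low.* Here $h_-,h_+$ act as $\min,\max$, and $f$ is a sum of unary functions. Equality holds.
- *$x\in R_1$ and $y$ is low.* The pair $\min,\max$ returns $y,x$. The pair $h_-,h_+$ returns $(\bot,\bot,\bot,\bot)$ and $y$, and $f(\bot,\bot,\bot,\bot)=0\le f(x)$.
- *Both lie in $R_1$.* The first, third and fourth coordinates of $h_\pm(x,y)$ equal $\top$ exactly when $x_1,y_1\in\{1,2\}$, when $x_1=y_1=1$, and when $x_1=y_1=2$, respectively. Thus $f(h_\pm(x,y))=-K\,[\{x_1,y_1\}=\{1,2\}]$.

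  If $\{x_1,y_1\}=\{1,2\}$, then $h_-,h_+$ contribute at most $-1$, and $\min,\max$ contribute at most $1$. Otherwise $h_-,h_+$ contribute at most $0$, and $\min,\max$ contribute $0$. Indeed, either $x,y$ are comparable, or $x_1=y_1$ and $f$ depends only on the second coordinate of the four tuples involved. $\square$

**Lemma 18.** $gap(\Gamma)\ge K/2$.

*Proof.* Take one variable for each node of the complete binary tree of depth $K$. Let $v0,v1$ denote the children of $v$, and put
$$G(x)=u(x_{root})+\sum_{v\text{ internal}}f(x_v,x_v,x_{v0},x_{v1}).$$
Then $2^KG$ is a $\Gamma$-instance with fewer than $2^{K+1}$ terms. It suffices to show that $G\ge K$ everywhere and that BLP has a solution of cost zero.

If some argument of $f$ lies outside $R$, then $G(x)\ge H-K2^K\ge K$. Otherwise the labels are all low or all high.

If they are all low, the sum telescopes to at least $-K[x_{root}=\top]$, so $G(x)\ge K$. If they are all high, every term is nonnegative. When $x_{root}\in\{0,3\}$ the unary term costs $K$. When $x_{root}\in\{1,2\}$, note that each internal node with a label in $\{1,2\}$ costs $1$ and has a child with a label in $\{1,2\}$. So again $G(x)\ge K$.

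For the relaxation, identify the nodes with the dyadic subintervals of $[0,1)$, and choose $\xi\in[0,1)$ uniformly. Let $x_v$ be $0$, $1$, $2$ or $3$ according as $\xi$ lies to the left of $v$, in its left half, in its right half, or to its right. Let $x'_v$ be $x_v$ with the labels $1$ and $2$ exchanged. It has the same distribution as $x_v$.

Take $\alpha_v$ to be this distribution. For the term at $v$, take the distribution of $(x_v,x'_v,x_{v0},x_{v1})$. This tuple always lies in $R_1$ and has cost zero. Also $u(x_{root})=0$. $\square$

Each function of $\Gamma$ takes values in an interval of length $M=123K^24^K$. Translate the functions into $[0,M]$, divide them by $M$, and put $\varepsilon=2/M$. The resulting language has $\delta\le\varepsilon$ and $gap\ge K\varepsilon/4$. Since $\log(1/\varepsilon)\le10K$, Theorem 6 follows.

### 4.2 Proof of Theorem 7

For $g\in\mathcal O^m$ and $\pi:[1,m]\to[1,n]$, the *minor* $g^\pi$ is the operation $(x_1,\ldots,x_n)\mapsto g(x_{\pi(1)},\ldots,x_{\pi(m)})$. We rely on two known results.

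**Theorem 19** ([7, 8])**.** *Let $\mathcal H$ be a clone on a finite set with no cyclic operation of arity at least two. Then one can assign to each $m$-ary $g\in\mathcal H$ an index $\xi(g)\in[1,m]$ so that $\xi(g^\pi)=\pi(\xi(g))$ for all minors.*

**Theorem 20** (PCP theorem; see [23])**.** *For some $\eta>0$ the following is NP-hard. Given a CNF formula with three distinct variables in each clause, distinguish the case where it is satisfiable from the case where every assignment violates at least an $\eta$ fraction of the clauses.*

Suppose that Theorem 7 fails for $D$. Take a counterexample $\Gamma_i$ for $c=1/i$, and scale it so that $\delta(\Gamma_i)=i$. Then for no $i$ is it NP-hard to distinguish
$$Opt(\mathcal I)\le z\qquad\text{from}\qquad Opt(\mathcal I)>z+|T|\tag{5}$$
on $\Gamma_i$-instances.

Let $\mathcal H$ be the clone of heavy operations of this sequence. It has no cyclic operation of arity at least two, since otherwise $\delta(\Gamma_i)$ would be bounded by Theorem 10(b). Take $\xi$ from Theorem 19, and take $F_i,s_i$ from Proposition 9(b) with $m=7$. Fix $i$ with $\eta s_i>8$. We reduce the problem of Theorem 20 to (5), using the standard encoding by tables of operations (see [3]).

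For each clause $Q$, number its seven satisfying assignments and introduce variables indexed by $D^7$. Their labels form an operation $g_Q\in\mathcal O^7$. For each Boolean variable $y$, introduce variables indexed by $D^2$. Their labels form an operation $g_y\in\mathcal O^2$, whose two arguments correspond to the truth values.

If $y$ occurs in $Q$, let $\pi_{Qy}:[1,7]\to[1,2]$ give the value of $y$ in each satisfying assignment. Impose $g_y=g_Q^{\pi_{Qy}}$ by identifying the corresponding variables.

Consider the average of $F_i(g_Q)$ over all clauses. Up to a known additive constant, it is the cost per term of a $\Gamma_i$-instance. This instance can be built in polynomial time, because $i$ is fixed.

If the formula is satisfiable, let every $g_Q$ and $g_y$ be the projection selected by one satisfying assignment. This respects the identifications. Since $F_i\ge0$ and its average over the seven projections is $1$, the average over the clauses is at most $7$.

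Conversely, take any labeling. Give $y$ the truth value $\xi(g_y)$ if $g_y\in\mathcal H$, and an arbitrary value otherwise. If $g_Q\in\mathcal H$, then every $y$ in $Q$ has $g_y\in\mathcal H$ and $\xi(g_y)=\pi_{Qy}(\xi(g_Q))$, so $Q$ is satisfied. Hence, in the second case of Theorem 20, at least an $\eta$ fraction of the clauses have $g_Q\notin\mathcal H$. The average is then at least $\eta s_i>8$.

So (5) is NP-hard for $\Gamma_i$, a contradiction. $\square$
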